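# A Segment Proof of Maximality for Signomial-Free Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Intersection cuts for Signomial Programming (SP) are derived from convex sets whose interior avoids a signomial set. Xu, D'Ambrosio, Haddad Vanier and Liberti obtain such sets by linearizing one side of an inequality $u^\beta\le v^\gamma$, with positive exponents normalized by $\max(\|\beta\|_1,\|\gamma\|_1)=1$. Their main result is that these sets are maximal in the non-negative orthant. We give a short proof, valid at every positive linearization point, after restoring a constant term missing from their displayed formula. The proof rescales one block of variables and prolongs one segment. It needs no separating hyperplane, no description by tangent inequalities, and no exposing point. We also enlarge each set to one that is maximal in the whole space.

**Keywords:** MINLP, signomial programming, intersection cuts, maximal $\mathcal S$-free sets

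## 1. Introduction

For a vector $x$ of positive variables and $\alpha\in\mathbb R^n$, write $x^\alpha:=\prod_j x_j^{\alpha_j}$. The constraints of an SP are linear combinations of such terms, and an extended formulation isolates each term in an equation $y=x^\alpha$. Moving negative powers across the equation and raising both sides to a suitable positive power gives $u^\beta=v^\gamma$, where

$$\beta\in\mathbb R^h_{++},\qquad \gamma\in\mathbb R^l_{++},\qquad \max(\|\beta\|_1,\|\gamma\|_1)=1. \tag{1}$$

We take $h,l\ge1$ and put $\mathcal G:=\mathbb R^h_+\times\mathbb R^l_+$. The *signomial set* occurs in [1] both as an equation and as an inequality:

$$\mathcal S_=:=\{(u,v)\in\mathcal G: u^\beta=v^\gamma\},\qquad \mathcal S_\le:=\{(u,v)\in\mathcal G: u^\beta\le v^\gamma\}.$$

Our argument covers both, so $\mathcal S$ will denote either one.

The maximality result is announced without proof in [1, Proposition 2] and established in the journal version [2]. The standard method for results of this kind is due to Muñoz and Serrano [3, Theorems 1, 2 and 7], and is extended in [4]. It has four steps:

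1. Describe the free set by linear inequalities.
2. Show that points of differentiability *expose* these inequalities, that is, admit no other supporting hyperplane.
3. Use homogeneity to find an exposing point in $\mathcal S$ for each inequality.
4. Conclude by the supporting hyperplane theorem.

As I recall it, the proof in [2] adapts this method to the orthant and treats more general concave functions. I was unable to check its text, so my comparison is with the method as set out in [3].

The proof below keeps only the rescaling in step 3. The rescaled point is joined to a given exterior point by a line on which the defining function is affine, and this makes the other three steps unnecessary. The sets themselves come from [1], and the use of concave underestimators to build free sets is developed in [5]. The role of homogeneity is explained in [3, Section 3.1], and trapping a point of $\mathcal S$ inside every enlargement is a classical strategy. Affinity along a segment is used in [6] for a related question, namely when a gradient cut supports a convex set.

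## 2. Intersection Cuts

An intersection cut is computed from the step lengths at which the rays of a simplicial cone leave a free set [7]. A larger free set gives steps at least as long, which motivates the following notions.

**Definition 1.** *A closed convex set $\mathcal C$ is $\mathcal S$-free if $\operatorname{int}(\mathcal C)\cap\mathcal S=\emptyset$. It is maximal in $\mathcal G$ if, in addition, every $\mathcal S$-free set $\mathcal K\supseteq\mathcal C\cap\mathcal G$ satisfies $\mathcal K\cap\mathcal G=\mathcal C\cap\mathcal G$.*

Fix $\check v\in\mathbb R^l_{++}$. The linearization of $v^\gamma$ at $\check v$ is

$$L(v):=\check v^\gamma\Big(1-\|\gamma\|_1+\sum_{j=1}^l\gamma_j\frac{v_j}{\check v_j}\Big).$$

The weighted arithmetic–geometric mean inequality, applied to the numbers $v_j/\check v_j$ and $1$, gives

$$L(v)\ge v^\gamma\quad (v\in\mathbb R^l_+),\qquad L(\check v)=\check v^\gamma. \tag{2}$$

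The same inequality shows that $u^\beta$ is the minimum of its linearizations on $\mathbb R^h_{++}$. It is therefore concave there, and on $\mathbb R^h_+$ by continuity. Define

$$F(u,v):=u^\beta-L(v),\qquad \mathcal C:=\{(u,v)\in\mathcal G: F(u,v)\ge0\}.$$

**Proposition 2.** *Under (1), for every $\check v\in\mathbb R^l_{++}$, the set $\mathcal C$ is $\mathcal S$-free and maximal in $\mathcal G$.*

*Proof.* Since $F$ is continuous and concave, $\mathcal C$ is closed and convex. At an interior point of $\mathcal C$ we have $F>0$, because otherwise increasing $v_1$ would leave $\mathcal C$. By (2), such a point satisfies $u^\beta>v^\gamma$. Hence $\mathcal C$ is $\mathcal S$-free.

Let $\mathcal K\supseteq\mathcal C$ be $\mathcal S$-free, and suppose that $F(p)<0$ for some $p=(u,v)\in\mathcal K\cap\mathcal G$. Moving $p$ slightly towards a positive point of $\mathcal C$, we may assume $u>0$. Put

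$$t:=\frac{\check v^\gamma}{u^\beta},\qquad z:=\begin{cases}(tu,\ \check v)&\text{if }\|\beta\|_1=1,\\ (u,\ \check v/t)&\text{otherwise.}\end{cases} \tag{3}$$

In the first case, $(tu)^\beta=\check v^\gamma=L(\check v)$. In the second, $\|\gamma\|_1=1$ and $L$ is linear, so $u^\beta=(\check v/t)^\gamma=L(\check v/t)$. In both cases, $z$ is a positive point of $\mathcal S$ with $F(z)=0$.

Prolong the segment from $p$ to $z$ to the point $q:=z+\varepsilon(z-p)$, with $\varepsilon>0$ so small that $q$ is positive. In the first case, the $u$-blocks of $p,z,q$ lie on one ray from the origin, along which the power function is linear. In the second case they coincide. So $F$ is affine on $[p,q]$, and

$$F(q)=(1+\varepsilon)F(z)-\varepsilon F(p)>0.$$

Thus $q\in\operatorname{int}(\mathcal C)\subseteq\operatorname{int}(\mathcal K)$. As $z$ lies strictly between $p\in\mathcal K$ and $q$, convexity gives $z\in\operatorname{int}(\mathcal K)$. This contradicts $z\in\mathcal S$. ∎

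**Remark 3.** The formula printed in [1, Proposition 2] omits the constant $\check v^\gamma$ from the linearization. This must be a misprint: the printed set has in its interior every point $(u,\check v)$ with $u>0$ and $u^\beta=\check v^\gamma$, and these points belong to $\mathcal S$.

Requiring $\check v>0$ loses nothing. If some $\check v_j=0$, the gradient formula contains a negative power of zero, unless $l=1$ and $\gamma=1$. In that case $L(v)=v$ for every $\check v$.

## 3. Extensions

The results of this section are not needed for Proposition 2. The first shows that the qualification "in $\mathcal G$", made in the abstract of [1], is necessary for $\mathcal C$, and that it disappears after an explicit enlargement. Let

$$\widehat{\mathcal C}:=\{(u,v)\in\mathbb R^h_+\times\mathbb R^l: u^\beta\ge L(v)\},$$

except when $h=1$ and $\beta=1$, where $\widehat{\mathcal C}$ is the whole half-space $\{u\ge L(v)\}$. Then $\widehat{\mathcal C}\supsetneq\mathcal C$ and $\widehat{\mathcal C}\cap\mathcal G=\mathcal C$.

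**Proposition 4.** *Under the hypotheses of Proposition 2, $\widehat{\mathcal C}$ is an inclusion-wise maximal $\mathcal S$-free set in $\mathbb R^{h+l}$.*

*Proof.* Freeness follows as before. Let $\mathcal K\supseteq\widehat{\mathcal C}$ be $\mathcal S$-free.

If $h=1$ and $\beta=1$, then $F$ is affine on the whole space. The segment argument with $z=(\check v^\gamma,\check v)$ then excludes from $\mathcal K$ every $p$ with $F(p)<0$.

Otherwise every $\beta_i<1$. The proof of Proposition 2 never used the sign of the $v$-block of $p$, so it shows that

$$F\ge0\quad\text{on }\mathcal K\cap(\mathbb R^h_+\times\mathbb R^l). \tag{4}$$

It remains to exclude a point $p=(u,v)\in\mathcal K$ with a negative $u$-coordinate, say $u_1<0$. For $\delta>0$, choose $w\in\mathbb R^l$ with $L(w)=\delta^{\beta_1}$. Then $a:=((\delta,1,\dots,1),w)$ belongs to $\widehat{\mathcal C}$. Put $\lambda:=\delta/|u_1|$ and $r:=(a+\lambda p)/(1+\lambda)\in\mathcal K$.

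The first coordinate of $r$ is zero. For small $\delta$, its other $u$-coordinates are positive, and

$$(1+\lambda)F(r)=-\delta^{\beta_1}-\delta\,L(v)/|u_1|<0,$$

because $\beta_1<1$. This contradicts (4). ∎

The segment argument also applies to other concave functions, with no differentiability assumption.

**Proposition 5.** *Let $f$ and $g$ be continuous concave functions on closed convex sets $U$ and $V$ with non-empty interiors. Let $L$ be affine, with $L\ge g$ on $V$ and $L(\check v)=g(\check v)$ for some $\check v\in\operatorname{int}(V)$. Assume that:*

- *$f(u)\,g(\check v)>0$ for all $u\in\operatorname{int}(U)$;*
- *at least one of $f,g$ is positively homogeneous of degree one, and its domain is a cone.*

*Put $\mathcal G:=U\times V$, and let $\mathcal S$ be the subset of $\mathcal G$ defined by $f(u)=g(v)$ or by $f(u)\le g(v)$. Then $\mathcal C:=\{(u,v)\in\mathcal G:f(u)\ge L(v)\}$ is $\mathcal S$-free and maximal in $\mathcal G$.*

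*Proof.* Put $F(u,v):=f(u)-L(v)$. If $g$ is homogeneous, the affine function $s\mapsto L(s\check v)-s\,g(\check v)$ is non-negative for $s>0$ and vanishes at $s=1$. It is therefore identically zero.

For $u\in\operatorname{int}(U)$, let $t:=g(\check v)/f(u)>0$. Define $z$ as in (3), using the first case when $f$ is homogeneous and the second otherwise. Then $z\in\mathcal S\cap\operatorname{int}(\mathcal G)$ and $F(z)=0$.

Changing $t$ slightly in the appropriate direction gives a point $c\in\operatorname{int}(\mathcal G)$ with $F(c)>0$. Every interior point of $\mathcal C$ is a convex combination of $c$, with positive weight, and a point of $\mathcal C$. By concavity, $F>0$ on $\operatorname{int}(\mathcal C)$, so $\mathcal C$ is $\mathcal S$-free.

Finally, let $\mathcal K\supseteq\mathcal C$ be $\mathcal S$-free, and suppose that $p=(u,v)\in\mathcal K\cap\mathcal G$ has $F(p)<0$. Moving $p$ slightly towards $c$, we may assume $p\in\operatorname{int}(\mathcal G)$. Take the point $z$ associated with $u$. For small $\varepsilon>0$, the point $q:=z+\varepsilon(z-p)$ lies in $\operatorname{int}(\mathcal G)$, and $F(q)=-\varepsilon F(p)>0$ as in Proposition 2. Hence $q\in\operatorname{int}(\mathcal K)$ and so $z\in\operatorname{int}(\mathcal K)$, a contradiction. ∎
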